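\documentclass[10pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\cl}{\langle\mathcal{F}\rangle}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\logcfl}{\mathrm{LOGCFL}}
\newcommand{\sharpacsp}{\#\mathrm{ACSP}}

\begin{document}

\begin{center}
{\Large\bf Multilinear Formula Complexity of Complex-Weighted\\
Counting Acyclic Constraint Satisfaction Problems:\\[1mm]
A Dichotomy over Every Finite Domain}
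\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study counting constraint satisfaction problems on acyclic hypergraphs
(\#ACSPs) with free unary constraints. Treating the unary weights as
indeterminates turns an instance into its partition polynomial. For every
finite domain and every set of complex-valued constraint functions, finite or
infinite, we determine whether these polynomials have multilinear formulas of
polynomial size. They do exactly when each pair of domain values passes one of
two tests: the relations that the constraints induce on the pair have boundedly
many tuples, or every binary function that acyclic gadgets realize on the pair
is a product of unary functions, equality and disequality. This dichotomy uses
no complexity assumption and no closure assumption. If the set fails the
criterion and its supports are closed under restriction and projection, then
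it defines a VP-complete family. For sets of relations with rational unary
weights, the criterion yields a logarithmic-space Turing reduction from
counting to deciding, and its failure yields \#LOGCFL-hardness under the same
closure assumption.

\medskip
\noindent{\bf Key words:} counting constraint satisfaction problem, \#ACSP,
acyclic hypergraph, dichotomy, multilinear formula, VP, \#LOGCFL,
AT-constructibility
\end{abstract}

\section{Historical Background and an Overview of Results}

We first explain the classification problem and then state our results.

\subsection{Counting Acyclic Constraint Satisfaction Problems or \#ACSPs}

A \emph{counting constraint satisfaction problem} (\#CSP) asks for the sum,
over all assignments, of a product of local weights. For a fixed finite set of
constraint functions with algebraic complex values, the problem is either
solvable in polynomial time or $\#\mathrm{P}$-hard. This was shown by Cai, Lu,
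and Xia \cite{CLX14} for the Boolean domain and by Cai and Chen \cite{CC17}
for all finite domains.

When the constraint hypergraph is acyclic, dynamic programming solves every
instance in polynomial time, and the relevant boundary lies much lower.
Gottlob, Leone, and Scarcello \cite{GLS01} proved that the decision problem is
$\logcfl$-complete. Mengel \cite{Men11} and Durand and Mengel \cite{DM14}
showed that the associated polynomials characterize Valiant's class
$\mathrm{VP}$. These results allow arbitrary constraints.

Yamakami \cite{Yam24} asked which sets $\FF$ of constraint functions give
acyclic instances their full power when the set $\UU$ of all unary functions
is free. He considered the Boolean domain and the class $\ED$ of products of
unary functions, equality and disequality ($XOR$). His first theorem states
that, with $XOR$ also free, the problem is solvable in logarithmic space if
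$\FF\subseteq\ED$ and is $\#\logcfl$-hard otherwise.

The hardness part cannot hold as stated unless $\mathrm{L}=\logcfl$. If $\FF$
is finite, then its acyclic instances have bounded treewidth. The theorem of
Elberfeld, Jakoby, and Tantau \cite{EJT10} therefore counts the solutions of
an acyclic 2CNF formula in logarithmic space, and Theorem \ref{thm:turing}
below does the same for the weighted problem on which the hardness proof in
\cite{Yam24} rests. That proof translates a circuit gate by gate, which does
not preserve acyclicity when gates are reused. Thus the real content of
Yamakami's question concerns infinite sets $\FF$ of unbounded arity. We study
it for all such sets and all finite domains.

Two earlier classifications are close in spirit, although both concern finite
sets of relations on unrestricted hypergraphs. Briquel and Koiran \cite{BK09}
classified the polynomials of Boolean CSPs in Valiant's model. Berkholz,
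Mengel, and Wilhelm \cite{BMW24} determined unconditionally which sets admit
small decomposable circuits. Acyclic instances always have small circuits, and
our question is whether they have small \emph{formulas}. In other words, we
ask when dynamic programming really needs to reuse its intermediate results.

\subsection{Main Results of This Work}\label{sec:results}

Fix a finite domain $D$ and a set $\FF$ of functions $f:D^k\to\complex$ of
arbitrary arities $k\ge1$. An instance $I$ has a set $V$ of variables and
constraints $f_t$ with scopes $B_t\subseteq V$. Its \emph{partition
polynomial} is
\[
 Z_I=\sum_{\sigma:V\to D}\ \prod_t f_t(\sigma|_{B_t})\prod_{x\in V}w_{x,\sigma(x)} .
\]
The indeterminates $w_{x,a}$ represent the free unary weights. The problem
$\sharpacsp(\FF,\UU)$ asks for $Z_I(1,\ldots,1)$, where $I$ is an acyclic
instance over $\FF\cup\UU$.

A \emph{minor} of a relation $R\subseteq D^k$ is a nonempty relation obtained
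by restricting each coordinate to a subset of $D$ and then projecting onto
some of the coordinates, in any order. A \emph{minor of $\FF$} is a minor of
the support $\supp(f)=\{\tau\mid f(\tau)\ne0\}$ of some $f\in\FF$. A function
is \emph{AT-constructible} from $\FF$ if it is obtained from an acyclic
instance over $\FF\cup\UU$ by summing out variables, where the variables that
remain all lie in one scope. We write $\cl$ for the set of these functions.

Let $\alpha\subseteq D$ be a \emph{pair}, that is, a set of two elements.
\begin{itemize}
\item[$\circ$] The pair $\alpha$ is \emph{wide} if $\FF$ has minors with
arbitrarily many tuples, all of whose entries lie in $\alpha$.
\item[$\circ$] The pair $\alpha$ is \emph{rigid} if every binary function in
$\cl$, restricted to $\alpha\times\alpha$, is in $\ED$. Equivalently, this
$2\times2$ matrix is singular or has exactly two nonzero entries.
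\end{itemize}
We call $\FF$ \emph{tame} if every wide pair is rigid, and \emph{wild}
otherwise. The size $\|I\|$ of an instance is defined in Section
\ref{sec:numbers}.

\begin{theorem}\label{thm:main}
Let $D$ be any finite domain and $\FF$ any set of complex-valued constraint
functions on $D$.
\begin{enumerate}
\item[(1)] If $\FF$ is tame, then $Z_I$ has a multilinear formula of size
$\|I\|^{O(1)}$ for every acyclic instance $I$ over $\FF\cup\UU$.
\item[(2)] If $\FF$ is wild, then for every $\gamma$ there are a finite set
$\FF_0\subseteq\FF$ and arbitrarily large acyclic instances $I$ over
$\FF_0\cup\UU$ such that every multilinear formula for $Z_I$ has size more
than $\|I\|^{\gamma}$.
\end{enumerate}
\end{theorem}

For completeness results, minors must be available at polynomial cost. We call
$\FF$ \emph{hereditary} if every minor of $\FF$ is the support of a member of
$\FF$.

\begin{theorem}\label{thm:VP}
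Let $\FF$ be a hereditary set over a finite domain. Consider the families
$(Z_{I_n})_n$, where $I_n$ is an acyclic instance over $\FF\cup\UU$ of size
$n^{O(1)}$. If $\FF$ is tame, then all of them have polynomial-size formulas.
If $\FF$ is wild, then one of them is $\mathrm{VP}$-complete under
p-projections, and one of them requires multilinear formulas of size
$n^{\Omega(\log\log n)}$.
\end{theorem}

The same criterion applies to Turing machines. We identify a relation with its
$\{0,1\}$-valued indicator. Let $\mathrm{ACSP}(\FF)$ be the problem of deciding
whether an acyclic instance over $\FF$ and unary relations has a solution. It
lies in $\logcfl$ \cite{GLS01}.

\begin{theorem}\label{thm:turing}
Let $\FF$ be a set of relations over a finite domain, and let the unary
weights be rational.
\begin{enumerate}
\item[(1)] If $\FF$ is tame, then $\sharpacsp(\FF,\UU)$ is computable in
logarithmic space with an oracle for $\mathrm{ACSP}(\FF)$. If $\FF$ is finite,
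no oracle is needed.
\item[(2)] If $\FF$ is wild and hereditary, then $\sharpacsp(\FF,\UU)$ is
$\#\logcfl$-hard under logspace many-one reductions.
\end{enumerate}
\end{theorem}

The criterion only inspects pairs of values, as does Bulatov's criterion for
conservative decision CSPs \cite{Bul11}. Rigidity is the weak log-modularity
condition of Chen et al.\ \cite{CDG15}, imposed on one pair and on acyclic
gadgets only. The Boolean domain has just one pair, so there a set is tame for
a single global reason. On larger domains, unbounded supports and intractable
interactions can coexist in a tame set.

\begin{example}
Let $D=\{0,1,2\}$. Let $\FF$ consist of the relations
$R_k=\{0,1\}^k\cup\{2\}^k$ for all $k$ and the Widom--Rowlinson relation
$H=D^2-\{(0,1),(1,0)\}$. Its acyclic instances have unbounded treewidth, and
$H$ alone is $\#\mathrm{P}$-hard on general instances \cite{DG00}.

Nevertheless $\FF$ is tame. The only wide pair is $\{0,1\}$. Suppose that
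$x,y\in\{0,1\}$ share a scope of an acyclic instance, and consider the
biconnected component of the edge $xy$ in the primal graph. This graph is
chordal, and each of its triangles lies in a scope \cite{BFMY83}, necessarily
of some $R_k$. Hence all variables of the component take values in $\{0,1\}$,
where $H$ is equality and $R_k$ is trivial. The other components contribute
unary factors. So $\{0,1\}$ is rigid.

Adding the full relation $D^3$ makes the set wild. It supplies a scope for
$\sum_zH(x,z)H(y,z)$, whose matrix on $\{0,1\}$ has rows $(2,1)$ and $(1,2)$.
\end{example}

The main step is Proposition \ref{prop:separation}. It shows that, over a tame
set, a constant number of adaptive pinnings separates a connected component
from any given constraint, however large its arity is.

\subsection{Treatment of Numbers and Input Sizes}\label{sec:numbers}

In Theorems \ref{thm:main} and \ref{thm:VP}, formulas are nonuniform and may
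contain arbitrary complex constants, as usual in Valiant's model. A constraint
is given by listing its support with the corresponding values, and we set
$\|I\|=\sum_t|B_t|\,(1+|\supp(f_t)|)$. Theorem \ref{thm:main} also holds for
full value tables, because its upper bound is polynomial in the number of
variables and constraints and its lower bound uses finite sets $\FF_0$. The
hardness parts of Theorems \ref{thm:VP} and \ref{thm:turing} use the list
representation. In Theorem \ref{thm:turing}, rationals are pairs of binary
integers, and the input is promised to be an instance over $\FF\cup\UU$.
Implied constants may depend on $D$ and $\FF$.

\section{Preparation: Basic Notions and Known Facts}

\subsection{Instances and Join Trees}

The variables in a scope are distinct. To allow repetitions, one adds to $\FF$
the functions obtained by identifying arguments. Every variable occurs in some
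scope. A \emph{solution} is an assignment on which all constraints are
nonzero. An instance is \emph{acyclic} if it has a \emph{join tree}. This is a
tree on its constraints in which the constraints containing any given variable
form a subtree \cite{BFMY83}. Join trees and connected components of graphs
are computable in logarithmic space \cite{GLS01,Rei08}.

We write tuples as words and use regular expressions for sets of words.
Logarithms have base $2$. A choice of numbers is \emph{generic} if it avoids
the zeros of finitely many nonzero polynomials, which will be clear from the
context.

\subsection{Formulas and Circuits}

An arithmetic \emph{formula} is a circuit with gates $+$ and $\times$ whose
underlying graph is a tree. It is \emph{multilinear} if every gate computes a
multilinear polynomial. The class $\mathrm{VP}$ consists of the families of
polynomials of polynomial degree that have polynomial-size circuits. A
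\emph{projection} replaces indeterminates by indeterminates or constants, and
$\mathrm{VP}$ has complete families under p-projections \cite{Bur00}. We use
the following published results.

\begin{fact}[\cite{VSBR83,Vin91,NR95}]\label{fact:depth}
Every family in $\mathrm{VP}$ has circuits of polynomial size and logarithmic
depth with sums of unbounded fan-in and products of fan-in two. The functions
in $\#\logcfl=\#\mathrm{SAC}^1$ are computed by logspace-uniform circuits of
this form whose inputs are $0$, $1$, the input bits and their negations.
\end{fact}

\begin{fact}[see \cite{DMPY12}]\label{fact:product}
Let $n$ be sufficiently large and $\ell=\lfloor(\log n)/100\rfloor$. A
polynomial in $n$ variables with a multilinear formula of size $s$ is a sum of
at most $s+1$ products $g_1\cdots g_\ell$. For each product there is a
partition of the variables into classes $X_1,\ldots,X_\ell$, each of size at
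least $\sqrt n$, such that $g_j$ is a multilinear polynomial in $X_j$.
\end{fact}

\begin{fact}[\cite{BCGR92,BC92,CDL01}]\label{fact:evaluate}
Arithmetic formulas over the integers can be evaluated in logarithmic space.
\end{fact}

\section{AT-Constructibility and Minors of Constraint Sets}

This section describes the large minors that a constraint set can have.

\subsection{Basic Properties of AT-Constructibility}

A \emph{gadget} is an acyclic instance with distinguished variables that lie
in one scope. The name AT-constructibility comes from \cite{Yam24}. We have
added the requirement of a common scope, which ensures that substituting a
gadget preserves acyclicity.

\begin{lemma}\label{lem:closure}
(1) A gadget whose constraint functions are in $\cl$ defines a function in
$\cl$. In particular, if $g,h\in\cl$ and every variable of $h$ is a variable
of $g$, then $gh\in\cl$.

(2) Every minor of $\FF$ is the support of a function in $\cl$.
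\end{lemma}

\begin{proof}
(1) Replace each node of the join tree by the join tree of a gadget for its
function, using fresh inner variables. Attach the old tree edges to the node
that contains the distinguished variables. The result is a join tree.

(2) Multiply $f$ by unary functions supported on the prescribed subsets, and
sum out the unwanted coordinates. Each resulting value is a polynomial in the
unary weights, and it is nonzero exactly for the tuples of the minor. Choose
the weights generically.
\end{proof}

After naming the elements of a pair $0$ and $1$, we define three relations of
arity $k$. The \emph{cube} is $\{0,1\}^k$. The \emph{star} $S_k$ consists of
the tuples with at most one $1$. The \emph{chain} is
$C_k=\{1^i0^{k-i}\mid 0\le i\le k\}$. The $k+1$ tuples of $S_k$, and those of
$C_k$, form a tree in which each coordinate changes along exactly one edge.
Unary functions can therefore multiply the values on these tuples by arbitrary
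nonzero numbers. In particular, they turn any function with support $S_k$ or
$C_k$ into the relation itself. Since $S_2$ and $C_2$ have three tuples, a
pair that carries all stars or all chains as minors is wide and not rigid.

\subsection{Limit Languages}

\begin{lemma}\label{lem:limit}
Take any collection of minors of $\FF$ with unbounded arities. There is a
language $W\subseteq D^*$ with the following property. For every $K$, some
member of the collection has $K$ coordinates such that its projection onto any
$j\le K$ of them, in increasing order, equals $W\cap D^j$.
\end{lemma}

\begin{proof}
Color each set of at most $K$ coordinates by the projection onto it. By
Ramsey's theorem, a member of sufficiently large arity has $K$ coordinates on
which the color depends only on the size of the set. This gives a sequence
$(W_1,\ldots,W_K)$ with $W_j\subseteq D^j$. The sequences obtained in this way
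are closed under taking prefixes, so they form an infinite, finitely branching
tree. Take an infinite branch.
\end{proof}

We call such a $W$ a \emph{limit language} of $\FF$. By construction, $W$ is
closed under subsequences, each $W\cap D^j$ is a minor of $\FF$, and every
word of $W$ is a prefix of arbitrarily long words of $W$. The pigeonhole
principle then gives:
\begin{equation}\label{eq:extend}
 \text{if } a^*b\subseteq W, \text{ then } a^*bq^*\subseteq W
 \text{ for some } q\in D.
\end{equation}

\begin{lemma}\label{lem:words}
Let $W$ be a limit language and $\{0,1\}$ a pair with
$\{0,1\}^*\not\subseteq W$. If $0^*10^*\subseteq W$, then all stars on this
pair are minors of $\FF$. If $0^*1^*\subseteq W$, then all chains on it are
minors of $\FF$.
\end{lemma}

\begin{proof}
A binary word with at least $2j$ runs contains every binary word of length $j$
as a subsequence. So the binary words in $W$ have boundedly many runs.

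In the first case, choose binary words $u,v$ with $u0^*10^*v\subseteq W$ that
maximize the number of runs of $u010v$. For some $N$ we have
$u0^N10^N10^Nv\notin W$, since otherwise $(u01,v)$ would be a better choice.
For binary $x_i$, the word $u0^Nx_10^Nx_2\cdots x_k0^Nv$ therefore lies in $W$
exactly when $x_1\cdots x_k\in S_k$.

In the second case, choose binary $u,v$ with $u0^*1^*v\subseteq W$ that
maximize the number of runs of $u01v$. For some $N$, neither $u0^N10^N1^Nv$
nor $u0^N1^N01^Nv$ lies in $W$, since otherwise $(u01,v)$ or $(u,01v)$ would
be better. Take the binary words of $W$ of the form
$u0^Nx_1z_1x_2\cdots z_{k-1}x_k1^Nv$ with $|z_i|=2N$, and project onto
$x_1,\ldots,x_k$. Every tuple $0^i1^{k-i}$ occurs. The pattern $x_ix_{i+1}=10$
does not occur, because $z_i$ contains $N$ equal letters. Reversing the
coordinates gives $C_k$.
\end{proof}

The next statement is a version, for minors, of the theorem of Balogh and
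Bollob\'as on unavoidable traces \cite{BB05}.

\begin{corollary}\label{cor:unavoidable}
If a pair is wide, then its elements can be named $0$ and $1$ so that all
cubes, all stars, or all chains on it are minors of $\FF$.
\end{corollary}

\begin{proof}
Take a minor on the pair with at least $2^{2m}$ tuples. Repeat the following
$2m$ times: select a nonconstant coordinate and restrict it to its more
frequent value. One value is chosen at least $m$ times. For infinitely many
$m$ it is the same value, which we name $0$. Project the original minor onto
$m$ coordinates at which $0$ was chosen, in the order of selection. The
projection onto any $j$ of them contains $0^{j-1}1$. A limit language $W$ of
these relations thus contains $0^*1$. By \eqref{eq:extend}, it contains
$0^*10^*$ or $0^*1^*$. Either $W=\{0,1\}^*$, or Lemma \ref{lem:words} applies.
\end{proof}

\subsection{Case of Tame Constraint Sets}

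\begin{lemma}\label{lem:cover}
Let $W$ be a limit language of a tame set $\FF$. Suppose that
$a^*b\subseteq W$ and $a^*c\subseteq W$, where $b,c\ne a$ and possibly $b=c$.
Then $\{a,c\}$ is rigid, and $\{a,c\}^2\times\{a,b\}$ is a minor of $\FF$.
\end{lemma}

\begin{proof}
A tame set has neither all stars nor all chains on any pair. By Lemma
\ref{lem:words}, if $W$ contains $p^*qp^*$ or $p^*q^*$ with $p\neq q$, then it
contains $\{p,q\}^*$. The pair $\{p,q\}$ is then wide, and hence rigid.

We next prove an exchange property. Let $\alpha$ be a pair with
$\alpha^*\subseteq W$. Let $u\in W$ have a letter $e$ at one special position
and letters of $\alpha$ elsewhere. We claim that, for any two nonspecial
positions, we can change $u$ at one or both of them to the other letter of
$\alpha$ and remain in $W$. Suppose not. Restrict the two positions to
$\alpha$, keep the special position, and pin all others as in $u$. Lemma
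\ref{lem:closure}(2) gives $h\in\cl$ such that $h(\cdot,\cdot,p)$ has support
$\alpha^2$ for $p\in\alpha$, while $h(\cdot,\cdot,e)$ is supported on a single
point. For a suitable $\lambda$, the function
$h(\cdot,\cdot,p)+\lambda h(\cdot,\cdot,e)\in\cl$ has exactly one zero on
$\alpha^2$. This contradicts rigidity.

Now we show that $\{a,b\}^*\subseteq W$. By \eqref{eq:extend},
$a^*bq^*\subseteq W$ for some $q$. If $q\in\{a,b\}$, the first paragraph
applies. Otherwise $a^*q^*\subseteq W$ gives $\{a,q\}^*\subseteq W$. Start
from $a^Nbq^{2N}$ and apply the exchange property successively to $N$ disjoint
pairs among the last $2N$ positions. Each application creates a letter $a$, so
$a^Nba^N\in W$. As $N$ is arbitrary, the first paragraph applies again. In the
same way $\{a,c\}^*\subseteq W$, so $\{a,c\}$ is rigid.

Finally, apply the exchange property with $\alpha=\{a,c\}$ to $a^6b$, first at
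positions $2,3$ and then at positions $4,5$. The resulting word contains
$aab$, $acb$, $cab$ and $ccb$ as subsequences. Together with
$\{a,c\}^3\subseteq W$, this gives $\{a,c\}^2\times\{a,b\}\subseteq W$.
\end{proof}

\section{Computational Complexity of \#ACSP($\FF,\UU$)}

We prove three groups of supporting results and then derive the main theorems.

\subsection{Supporting Results for Tame Sets}

Fix an acyclic instance. A \emph{pinning} is a partial assignment $\rho$ that
extends to a solution. Let $\Sol_\rho$ be the set of solutions extending
$\rho$, and call $L_\rho(x)=\{\sigma(x)\mid\sigma\in\Sol_\rho\}$ the
\emph{list} of $x$. Let $f_t^\rho$ be the restriction of $f_t$ to
$\prod_{x\in B_t}L_\rho(x)$.

The polynomial $\sum_\tau f_t^\rho(\tau)\prod_{x\in B_t}w_{x,\tau(x)}$ is
nonzero and homogeneous of degree one in each group $w_x=(w_{x,a})_a$. Its
factors are homogeneous in each group as well, so each group occurs in exactly
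one irreducible factor. This partitions $B_t$ into \emph{blocks}. It is the
finest partition along which $f_t^\rho$ is a product of functions.

Let $G_\rho$ be the graph on $V$ in which two variables are adjacent if they
lie in a common block of some constraint. A variable whose list is a singleton
is isolated. A factorization remains valid when lists shrink, so
\begin{equation}\label{eq:monotone}
 \rho\subseteq\rho' \quad\text{implies}\quad G_{\rho'}\subseteq G_\rho .
\end{equation}

For distinct $x,y\in B_t$, write the polynomial above as
$\sum_{a,b}P_{ab}\,w_{x,a}w_{y,b}$. Over the field of rational functions in
the other indeterminates, we have
\begin{equation}\label{eq:gauss}
 x \text{ and } y \text{ lie in the same block}\iff
 \operatorname{rank}(P_{ab})\ge2 .
\end{equation}
Indeed, different blocks give rank one. Conversely, rank one factors the
polynomial over that field into a linear form in $w_x$ and a linear form in
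$w_y$. By Gauss's lemma, $w_x$ and $w_y$ then occur in different irreducible
factors.

\begin{lemma}\label{lem:connected}
Let $x\ne y$ lie in a common scope of an acyclic instance over $\FF\cup\UU$,
and let them be connected in $G_\rho$. Then there is a binary function
$M\in\cl$, supported in $L_\rho(x)\times L_\rho(y)$, that has rank at least
two and satisfies $M(\sigma(x),\sigma(y))\ne0$ for all $\sigma\in\Sol_\rho$.
\end{lemma}

\begin{proof}
Take a shortest path $x=z_0,z_1,\ldots,z_r=y$ in $G_\rho$. Blocks are cliques
of $G_\rho$. So a block contains at most two of the $z_i$, and if it contains
two, they are consecutive.

Keep only the constraints that contain some $z_i$. They form a subtree of the
join tree. In each of them separately, restrict all variables to their lists
and sum out the variables off the path with generic unary weights. We obtain
an acyclic instance over $\cl$ on $z_0,\ldots,z_r$, in which $x$ and $y$ still
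share a scope. The product of its constraints has the form
$\prod_{i=1}^rH_i(z_{i-1},z_i)$. By genericity, it is nonzero on the
restriction of every $\sigma\in\Sol_\rho$. Hence the matrix $H_i$, indexed by
the lists, has no zero row or column.

We can arrange that every $H_i$ has rank at least two. Take a constraint with
a block containing $z_{i-1}$ and $z_i$, and sum out all its other variables
generically. By \eqref{eq:gauss}, this gives $h_i\in\cl$ of rank at least two,
which is nonzero on all solutions in $\Sol_\rho$. If $H_i$ has rank one, then
it has no zero entry, and the entrywise product of $H_i$ and $h_i$ has the
same rank as $h_i$. In this case add the constraint $h_i$ as a leaf of the
join tree.

Let $M=H_1\Delta_1H_2\cdots\Delta_{r-1}H_r$ with generic diagonal matrices
$\Delta_i$. Lemma \ref{lem:closure}(1) gives $M\in\cl$, and genericity gives
the required nonzero entries. The rank bound follows by induction from the
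following observation. Let $A$ and $B$ have rank at least two, where $A$ has
no zero column and $B$ has no zero row. Proportionality of the columns of $A$
and proportionality of the rows of $B$ are two equivalence relations on the
same index set, each with at least two classes. Hence some two indices are
inequivalent in both. The diagonal $0/1$ matrix $\Delta$ supported on these
two indices gives $\operatorname{rank}(A\Delta B)=2$. So a generic $\Delta$
gives rank at least two.
\end{proof}

Call a sequence $x_1,\ldots,x_m$ of distinct variables in one scope
\emph{persistent} if there is a solution $\sigma$ such that, for all $i<j$,
the variables $x_i$ and $x_j$ are connected in
$G_{\sigma|\{x_1,\ldots,x_{i-1}\}}$.

\begin{proposition}\label{prop:separation}
For every tame $\FF$ there is a constant $\Lambda$ such that all persistent
sequences in acyclic instances over $\FF\cup\UU$ have length at most
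$\Lambda$.
\end{proposition}

\begin{proof}
Suppose that there are arbitrarily long persistent sequences. By
\eqref{eq:monotone}, subsequences of persistent sequences are persistent. We
may thus assume that $\sigma(x_i)=a$ for one fixed value $a$ and all $i$. For
each sequence, project the support of its constraint onto its variables. Let
$W$ be a limit language of these relations. Since $W$ is closed under
subsequences, we can choose $N$ so that, for every $b\in D$, $a^Nb\in W$
implies $a^*b\subseteq W$.

By Lemma \ref{lem:limit}, there is a persistent sequence of length
$m=N+|D|+1$ all of whose projections are given by $W$. Let $\rho_i$ pin
$x_1,\ldots,x_i$ to $a$, and put $y=x_m$. The $|D|+1$ lists $L_{\rho_i}(y)$
with $N\le i\le N+|D|$ are nonempty and nested. So
$L_{\rho_i}(y)=L_{\rho_{i+1}}(y)$ for some $i$ with $N\le i<N+|D|$.

Apply Lemma \ref{lem:connected} to $x_{i+1}$, $y$ and $\rho_i$. Since the two
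lists are equal, row $a$ of $M$ has no zero on $L_{\rho_i}(y)$. After
multiplying by a unary function of $y$, we may assume that this row is
constantly $1$ there. Since $M$ has rank at least two, some row $r=M(b,\cdot)$
is not constant on the list. Choose $c\in L_{\rho_i}(y)$ with $r(c)\ne r(a)$.
Then $b,c\ne a$. Both values occur in solutions extending $\rho_i$, so
$a^Nb,a^Nc\in W$. By the choice of $N$ and Lemma \ref{lem:cover}, the pair
$\{a,c\}$ is rigid, and some $h\in\cl$ has support $\{a,c\}^2\times\{a,b\}$.

Put $A=h(\cdot,\cdot,a)$ and $B=h(\cdot,\cdot,b)$. For $e,e'\in\{0,1\}$,
multiply $h(v,v',z)$ by $M(z,v)^eM(z,v')^{e'}$, and sum out $z$ with weight
$1$ on $a$ and weight $\lambda$ on $b$. By Lemma \ref{lem:closure}(1), $\cl$
contains
\begin{equation}\label{eq:pencil}
 A(v,v')+\lambda\,B(v,v')\,r(v)^e\,r(v')^{e'}\qquad(v,v'\in\{a,c\}).
\end{equation}
This matrix has no zero entry for all but finitely many $\lambda$. By
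rigidity, its determinant vanishes identically in $\lambda$. The case $e=e'=0$
shows that $A=p\otimes p'$ and $B=s\otimes s'$ for vectors without zero
entries. In general, the determinant of \eqref{eq:pencil} is therefore
\[
 \lambda\,\det(p,\,sr^e)\,\det(p',\,s'r^{e'}),
\]
where products of vectors are entrywise. Since $r(a)\ne r(c)$, the vectors $s$
and $sr$ are linearly independent. Hence $\det(p,sr^e)\ne0$ for some $e$, and
likewise $\det(p',s'r^{e'})\ne0$ for some $e'$. This is a contradiction.
\end{proof}

\subsection{Supporting Results for Wild Sets}

We show that every wild set can simulate linear algebra in any dimension.

\begin{lemma}\label{lem:cube}
Suppose that the pair $\{0,1\}$ is not rigid and that, for each $k$, the
function $Q_k\in\cl$ has support $\{0,1\}^k$. Then every function supported in
$\{0,1\}^d$ has a gadget consisting of $2^d$ copies of $Q_{d+1}$ and $O(d2^d)$
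copies of unary functions and fixed gadgets.
\end{lemma}

\begin{proof}
We first construct all binary relations on $\{0,1\}$ with three tuples. Let
$h\in\cl$, restricted to $\{0,1\}^2$, be nonsingular with at least three
nonzero entries. One of its columns, say $z_0$, has no zero. After scaling,
$h(x,z_0)=1$ and $h(x,z_1)=r(x)$, where $r$ is not constant. Multiply
$Q_3(x,x',z)$ by $h(x,z)^eh(x',z)^{e'}$ for $e,e'\in\mathbb{N}$, and sum out
$z$ with weights $1$ and $\lambda$. This gives
\[
 g(x,x')=Q_3(x,x',z_0)\bigl(1+\lambda\kappa(x,x')\bigr),\qquad
 \kappa(x,x')=\frac{Q_3(x,x',z_1)}{Q_3(x,x',z_0)}\,r(x)^er(x')^{e'} .
\]
Write $\{0,1\}=\{x_0,x_1\}$ with $r(x_0)\ne0$. We can choose $e,e'\in\{0,1\}$
so that $\kappa(x_0,x_0)$ differs from both $\kappa(x_1,x_0)$ and
$\kappa(x_0,x_1)$. As $\lambda$ tends to $-1/\kappa(x_0,x_0)$, the ratio
$g(x_0,x_0)g(x_1,x_1)/(g(x_0,x_1)g(x_1,x_0))$ tends to $0$. So for some
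$\lambda$, the matrix $g$ has no zero entry and this ratio has absolute value
less than $1$.

Repeat the construction with this $g$ in place of $h$. Now $r$ has no zero and
$|r(0)|\ne|r(1)|$. For $e=2e'$ sufficiently large, the four values of $\kappa$
are distinct and nonzero. A suitable $\lambda$ then cancels any one prescribed
entry and no other. Unary functions scale the other three entries to $1$. In
particular, we have fixed gadgets for the relations $E_c(x,z)$ expressing
``$z=0$ or $x=c$'', for $c\in\{0,1\}$.

For $a\in\{0,1\}^d$, multiply $Q_{d+1}(x_1,\ldots,x_d,z)$ by
$\prod_iE_{a_i}(x_i,z)$, and sum out $z$ with weights $1$ and $\lambda_a$. The
result is $Q_{d+1}(x,0)$ for $x\ne a$. At $x=a$ it is $\mu_aQ_{d+1}(a,0)$,
where $\mu_a$ can be made any complex number by the choice of $\lambda_a$. The
product of these $2^d$ functions is $\mu_x\,Q_{d+1}(x,0)^{2^d}$. Choose the
numbers $\mu_x$ to obtain the desired function.
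\end{proof}

Let $N\ge2$ be a power of two. A \emph{vector expression} of dimension $N$ is
a tree with constant vectors in $\complex^N$ at its leaves. Each inner node is
an entrywise product $v\circ v'$ or a \emph{linear step}
$v\mapsto(A+y_iB)v$, where $A,B$ are constant matrices and $y_i$ is an
indeterminate. The \emph{value} of the expression is the sum of the
coordinates of the vector at its root.

\begin{proposition}\label{prop:simulation}
Let $\FF$ be wild. For each $N$ there are a finite set $\FF_N\subseteq\FF$ and
a number $c_N$ with the following property. For every vector expression of
dimension $N$ with $s$ nodes, there is an acyclic instance $I$ over
$\FF_N\cup\UU$ with $\|I\|\le c_Ns$ such that the value of the expression is a
projection of $Z_I$. For each linear step, this projection sends one
indeterminate to the $y_i$ of that step. It sends all other indeterminates to
$1$. If $\FF$ is hereditary, then we can take $c_N=N^{O(1)}$.
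\end{proposition}

\begin{proof}
Take a wide pair $\{0,1\}$ that is not rigid, and apply Corollary
\ref{cor:unavoidable}. We represent a vector by a gadget whose values on
designated tuples are the coordinates of the vector, and whose other values
are zero. By Lemma \ref{lem:closure}(1), entrywise products are obtained by
identifying the distinguished variables of two gadgets. Summing out all
variables at the root gives the value of the expression. It remains to
implement constant vectors and linear steps. Each linear step will have one
fresh variable $z$ with weights $1$ and $y_i$ on the values $0$ and $1$, and
the projection sends $w_{z,1}$ to $y_i$.

\smallskip
\emph{Cubes.} Designate all tuples of $\{0,1\}^{\log N}$. Lemma \ref{lem:cube}
gives all constant vectors. It also gives the function $T$ with
$T(x',x,0)=A_{x'x}$ and $T(x',x,1)=B_{x'x}$. Multiply $T(x',x,z)$ by the
gadget for $v(x)$, and sum out $x$ and $z$.

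\smallskip
For chains and stars we let the dimension vary. We implement three
\emph{elementary moves}: appending a zero coordinate, deleting a coordinate,
and adding a multiple of one coordinate to another. We also implement a
\emph{probe} $(p,q)\mapsto(p,(1+y_i)q)$, where $p$ and $q$ have dimension $N$.

\smallskip
\emph{Chains.} The vector $(v_0,\ldots,v_k)$ is stored on the tuples
$1^j0^{k-j}$. Summing out $x_j$ replaces the two coordinates $v_{j-1},v_j$ by
their sum. Multiplying by $C_{k+1}$, with a fresh variable inserted after the
first $j$ variables, duplicates $v_j$. Unary functions scale coordinates by
arbitrary nonzero numbers. The sequence $u\to(u,u)\to(u,-u)\to0$ scales a
coordinate by zero. This lets us append zero coordinates and delete
coordinates.

The sequence $(u,u')\to(u,\lambda u,u')\to(u,\lambda u+u')$ and its mirror
image add a multiple of a coordinate to a neighbor. Three such additions and a
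sign change swap two neighbors, so we can add between any two coordinates. For
the probe, let $x_j$ be the variable that equals $1$ exactly on the tuples
storing $q$. Attach $C_2(x_j,z)$ and sum out $z$.

\smallskip
\emph{Stars.} The vector $(v_1,\ldots,v_k)$ is stored on the unit tuples. Call
the value on the all-zero tuple the \emph{center}. It is zero between moves.
Summing out $x_j$ with weights $1$ and $\lambda$ removes the coordinate $v_j$
and adds $\lambda v_j$ to the center. We call this \emph{merging with weight
$\lambda$}. Multiplying by $S_{k+1}$ with a fresh variable \emph{copies} the
center into a new coordinate. Copying appends a zero, and merging with weight
$0$ deletes a coordinate.

To replace $(u,u')$ by $(u,\lambda u+u')$, merge $u$ with weight $1$, copy the
center twice, and merge one copy with weight $\lambda-1$. The center is now
$\lambda u$. Then merge $u'$ with weight $1$, copy the center twice, and merge
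one of these two copies with weight $-1$. For the probe, attach a star on $z$
and the variables storing $p$, and sum out $z$.

\smallskip
In both cases, a constant matrix is applied by appending zero coordinates for
the output, accumulating the output in them, and deleting the input. This
takes $N^{O(1)}$ operations. A unary function represents a nonzero vector, so
we obtain all constant vectors. For a linear step, compute $((A-B)v,Bv)$,
apply the probe, and add the two halves.

Each node thus uses $N^{O(1)}$ unary functions, fixed gadgets, and functions
whose supports are stars or chains of arity $O(N)$ or cubes of arity at most
$2\log N+2$. For fixed $N$, Lemma \ref{lem:closure}(2) supplies these from
finitely many members of $\FF$. If $\FF$ is hereditary, it has members with
exactly these supports, and each has size $N^{O(1)}$.
\end{proof}

\subsection{A Lower Bound for Matrix Products}

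We need a vector expression that uses each indeterminate once and is hard for
multilinear formulas. The proof uses Raz's rank method \cite{Raz09} with a
random matching, as in Dvir, Malod, Perifel, and Yehudayoff \cite{DMPY12}. Our
matching is local, so the order of the variables can stay fixed. A bound of
the same form for set-multilinear formulas is due to Tavenas, Limaye, and
Srinivasan \cite{TLS22}.

\begin{proposition}\label{prop:lower}
There are absolute constants $k_0$ and $\delta>0$ with the following property.
Let $k_0\le k\le\log n$, let $2k$ divide $n$, and let $N=8^k$. For generic
$N\times N$ matrices $A_i,B_i$, every multilinear formula for
$P=\mathbf{1}^{\mathsf T}(A_n+y_nB_n)\cdots(A_1+y_1B_1)\mathbf{1}$ has size at
least $n^{\delta\log k}$.
\end{proposition}

\begin{proof}
We take $k_0$ large, so that $n\ge2^{k_0}$ is large too.

\smallskip
\emph{The random signs.} Divide $y_1,\ldots,y_n$ into consecutive groups
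$Y_1,\ldots,Y_m$ of size $2k$, with indices modulo $m$. Shuffle each group
uniformly and independently. Match the last $k$ elements of the shuffled $Y_i$
with the first $k$ elements of the shuffled $Y_{i+1}$, in order. We call these
$k$ edges \emph{site $i$}. Independently for each edge, give one end the sign
$+1$ and the other end the sign $-1$, uniformly at random.

The \emph{rank} of a multilinear polynomial is the rank of its coefficient
matrix, with rows indexed by the monomials in the positive variables and
columns by those in the negative variables. The product of $1+yy'$ over all
matching edges $yy'$ has full rank $2^{n/2}$. At most $3k$ edges cross any cut
of the order $y_1,\ldots,y_n$. Remembering one bit for each crossing edge
expresses this product in the form of $P$. There are finitely many possible
sign patterns, so a generic $P$ has full rank for all of them.

Consider a product from Fact \ref{fact:product}, with classes
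$X_1,\ldots,X_\ell$. Let $d_j$ be the sum of the signs in $X_j$. The product
has rank at most $2^{n/2}\prod_j2^{-|d_j|/2}$. Since rank is subadditive, it
suffices to prove, for each such partition, that
\begin{equation}\label{eq:expectation}
 \E\prod_j2^{-|d_j|/2}\le k^{-\Omega(\ell)} .
\end{equation}

\emph{Reserving sites.} For a class $X$, put $p_i=|X\cap Y_i|/(2k)$. A given
edge of site $i$ has exactly one end in $X$, and is then said to \emph{leave}
$X$, with probability
\[
 q_i=p_i(1-p_{i+1})+(1-p_i)p_{i+1}\ \ge\ \min(p_i,1-p_i).
\]
If $q_i>0$, then $q_i\ge1/(2k)$. Call site $i$ \emph{heavy} for $X$ if
$q_i\ge1/2$, that is, if $(p_i-\frac12)(p_{i+1}-\frac12)\le0$. An edge leaves
at most two classes, so a site is heavy for at most four classes. If $X$ has
no heavy site, then all $p_i$ lie on the same side of $1/2$. Since $X$ and its
complement both have at least $\sqrt n$ elements, we then have
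$\sum_iq_i\ge\sqrt n/(2k)>3k\ell$.

We reserve sites one at a time. A reservation blocks the site and its two
neighbors. First go through the classes that have a heavy site, and reserve an
unblocked heavy site for each class whenever possible. A reservation affects
at most $12$ of these classes, so at least a twelfth of them succeed. Next,
for each class without a heavy site, reserve unblocked sites with $q_i>0$
until their $q_i$ sum to at least $1/2$. This takes at most $k$ sites. It is
always possible, because at most $3k\ell$ sites are ever blocked.

Thus we can fix $r=\lceil\ell/12\rceil$ classes, each owning reserved sites
with $\sum q_i\ge1/2$. Different reserved sites use disjoint groups and are
independent.

\smallskip
\emph{Counting leaving edges.} Fix a class $X$ and a site $i$. Let
$\xi_j,\eta_j\in\{1,-1\}$ indicate whether the ends of the $j$th edge in $Y_i$
and in $Y_{i+1}$ belong to $X$, and let $\mu,\nu$ be their means. Sampling
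without replacement gives $\E[\xi_1\xi_2]=\mu^2-(1-\mu^2)/(2k-1)$, and
similarly for $\eta$. The indicators $(1-\xi_j\eta_j)/2$ of leaving $X$
therefore have pairwise covariance at most
\[
 \frac{(1-\mu^2)(1-\nu^2)}{4(2k-1)^2}\le\frac{q_i}{(2k-1)^2},
\]
because $1-\mu^2=4p_i(1-p_i)\le4q_i$. Their sum has mean $kq_i$ and variance
at most $2kq_i$.

For each of the $r$ classes, the number of edges that leave it at its own
sites thus has mean at least $k/2$ and variance at most twice the mean. By
Chebyshev's inequality, this number is below $k/4$ with probability at most
$16/k$. These events are independent. So, except with probability
$2^r(16/k)^{r/2}$, at least $r/2$ classes have at least $k/4$ leaving edges.

\smallskip
\emph{Using the signs.} Fix such a matching. Take a maximum cut of the
multigraph whose vertices are the classes and whose edges are the matching
edges between different classes. At every vertex, at least half of the edges
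cross the cut. Hence one side contains at least $r/4$ classes that each send
at least $k/8$ edges to the other side. Condition on the signs of all other
edges. The sums $d_j$ of these classes are now independent, and each takes any
given value with probability at most $\sqrt{8/k}$. Since
$\sum_{d\in\mathbb{Z}}2^{-|d|/2}<6$, the expectation in
\eqref{eq:expectation} is at most
\[
 2^r(16/k)^{r/2}+\bigl(6\sqrt{8/k}\bigr)^{r/4}=k^{-\Omega(\ell)} .\qedhere
\]
\end{proof}

\subsection{Classification of Arbitrary Constraint Sets}

We now return to the first main theorem. The upper bound branches on variables
and splits into connected components, a standard scheme in model counting
\cite{BP00}. Proposition \ref{prop:separation} bounds the depth of this
recursion.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) Let $I$ have $n$ variables and $m$ constraints. If it has no solution,
then $Z_I=0$. Otherwise, for a pinning $\rho$, let $Z_\rho$ be the part of
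$Z_I$ contributed by $\Sol_\rho$. Factoring each $f_t^\rho$ along its blocks
gives $Z_\rho=\prod_XZ_{\rho,X}$. Here $X$ ranges over the components of
$G_\rho$, and $Z_{\rho,X}$ is a nonzero polynomial in the groups $w_x$ with
$x\in X$, determined up to a scalar.

In particular, $\Sol_\rho$ is a Cartesian product over the components. Pinning
variables outside a component $X$ therefore changes neither its lists nor its
blocks. We record this as follows.
\begin{equation}\label{eq:local}
 \text{Pinning variables outside $X$ preserves the component $X$ and, up to a
 scalar, its polynomial.}
\end{equation}
For $x\in X$, we have $Z_\rho=\sum_{a\in L_\rho(x)}Z_{\rho[x=a]}$. Cancelling
the factors of the other components gives
\begin{equation}\label{eq:recursion}
 Z_{\rho,X}=\sum_{a\in L_\rho(x)}\beta_a\prod_{X'}Z_{\rho[x=a],X'},
\end{equation}
where $\beta_a\in\complex$ and $X'$ ranges over the components of
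$G_{\rho[x=a]}$ contained in $X$. If $|X|=1$, then $Z_{\rho,X}$ is a linear
form and we stop. Repeated use of \eqref{eq:recursion} yields a multilinear
formula. It remains to choose the variables $x$ so that the depth is small.

A \emph{piece} is a subtree $T$ of the join tree with at most three neighbors
outside it. A set $X$ is \emph{inside} $T$ if its variables occur only in
constraints of $T$. We work in phases, starting with the whole tree, and keep
the current component inside the current piece.

A phase first selects a node $t\in T$. If $T$ has at most two neighbors, $t$
is a centroid of $T$. If it has three, $t$ is the node common to the three
paths between them. In both cases the components of $T-t$ are pieces. In the
first case they have size at most $|T|/2$, and in the second case they have at
most two neighbors. Hence each branch has $O(1+\log m)$ phases.

While the current component $X$ has at least two elements and meets $B_t$,
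apply \eqref{eq:recursion} to the least variable of $X\cap B_t$. Let
$x_1,\ldots,x_r$ be the variables used on one branch during this phase, and
let $\sigma$ be a solution extending the last pinning. When $x_i$ is selected,
all of $x_i,\ldots,x_r$ lie in the current component. By \eqref{eq:monotone},
they are connected in $G_{\sigma|\{x_1,\ldots,x_{i-1}\}}$ as well. The
sequence is therefore persistent, and $r\le\Lambda$. Once $X$ avoids $B_t$, it
is inside a single component of $T-t$, because adjacent variables share a
constraint. The next phase uses that piece.

The recursion has depth $d=O(1+\log m)$. For any fixed sequence of chosen
values, the components reached are disjoint. So the recursion has
$O(n|D|^d)$ nodes, and the formula has size $n\,(m+1)^{O(1)}$.

(2) Choose a constant $k\ge k_0$ with $\delta\log k>\gamma$. The polynomial
$P$ of Proposition \ref{prop:lower} is the value of a vector expression of
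dimension $N=8^k$ in which each $y_i$ occurs once. Proposition
\ref{prop:simulation} gives an instance $I$ over $\FF_N\cup\UU$ of size
$O(n)$. We obtain $P$ from $Z_I$ by renaming $n$ indeterminates and setting
the others to $1$. This preserves the multilinearity of formulas. Hence $Z_I$
needs size at least $n^{\delta\log k}$, which exceeds $\|I\|^\gamma$ for large
$n$.
\end{proof}

\subsection{Classification of Hereditary Sets and of Sets of Relations}

\begin{proof}[Proof of Theorem \ref{thm:VP}]
The tame case is Theorem \ref{thm:main}(1). Let $\FF$ be wild. Repeating the
proof of Theorem \ref{thm:main}(2) with $2k2^k$ variables, where
$k=\lfloor\log n\rfloor$, gives instances of size $n^{O(1)}$ that need
multilinear formulas of size $n^{\Omega(\log\log n)}$.

All the families in the theorem lie in $\mathrm{VP}$, by dynamic programming
along the join tree with one table entry for each support tuple (cf.\
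\cite{DM14}). For hardness, take a circuit of depth $d$ as in Fact
\ref{fact:depth} for a member of a $\mathrm{VP}$-complete family. Use vectors
with one coordinate for each gate and one coordinate equal to $1$, padded to a
power of two. Let $v_0$ contain this $1$ and the values of the input gates,
with zeros elsewhere. It is obtained from a constant vector by one linear step
for each indeterminate.

Put $v_{j+1}=(Av_j)\circ(A'v_j)$ with the following constant matrices. For a
product gate, the rows of $A$ and $A'$ select its two children. For a sum
gate, the row of $A$ adds its children and the row of $A'$ selects the
coordinate $1$. For every other coordinate, the row of $A$ selects that
coordinate and the row of $A'$ selects the coordinate $1$. By induction, $v_j$
is correct at all gates of height at most $j$. A last linear step isolates the
output gate in $v_d$.

Unfolding this recurrence into a tree, much as in \cite{GLS01}, multiplies the
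size by $O(2^d)$, which is polynomial. Proposition \ref{prop:simulation} now
gives the required projection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:turing}]
(1) Replace each unary constraint by the trivial one, and call the resulting
instance $I$. We print the formula of Theorem \ref{thm:main}(1) for $Z_I$.
Afterwards we substitute the unary weights, with the denominators of each
unary constraint cleared, and apply Fact \ref{fact:evaluate}. As all
constraints are relations, we take $Z_{\rho,X}$ to have coefficients $0$ and
$1$. Then every $\beta_a$ equals $1$.

For a pinning of constant size, the oracle provides the lists. The blocks are
computed from \eqref{eq:gauss} by comparing coefficients in $2\times2$ minors,
which have polynomially many terms. So $G_\rho$ and its components are
available in logarithmic space. The only difficulty is that a branch
accumulates logarithmically many pinned variables. We show that all but a
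constant number of them can be forgotten.

Consider the start of a phase, with pinning $\rho$, piece $T$, and component
$X$ of size at least two. Every variable pinned by $\rho$ occurs in some
constraint outside $T$. For each neighbor $u$ of $T$, build a pinning $\rho_u$
as follows, starting from the empty one. While the component of $G_{\rho_u}$
that contains $X$ meets $B_u$, pin the least variable in the intersection.
Give it the least value that extends to a solution together with $\rho$ and
all previous choices.

This is well defined. Indeed, $X$ avoids $B_u$, so it is a component of
$G_{\rho\cup\rho_u}$ by \eqref{eq:local}, and it is connected in $G_{\rho_u}$
by \eqref{eq:monotone}. The variables of $\rho_u$ form a persistent sequence.
Hence the union $\rho^*$ of the $\rho_u$ has size at most $3\Lambda$.

The component $X^*$ of $G_{\rho^*}$ that contains $X$ avoids every $B_u$, so
it is inside $T$. It therefore contains no variable pinned by $\rho$. By
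\eqref{eq:local}, both $X$ and $X^*$ are components of $G_{\rho\cup\rho^*}$
with unchanged polynomials. Thus $X^*=X$ and $Z_{\rho^*,X}=Z_{\rho,X}$. We
replace $\rho$ by $\rho^*$, whose variables again occur outside $T$. With this
replacement at the start of every phase, we never store more than $7\Lambda$
pinned variables.

A node of the recursion is specified by the $O(1+\log m)$ values chosen in
\eqref{eq:recursion} and the least variable of its component. Its pinning and
its piece can be recomputed from this name in logarithmic space, by starting
at the root and always following the component of that variable. We can
therefore traverse the recursion and print the formula.

If $\FF$ is finite, no pair is wide, so $\FF$ is tame. Its acyclic instances
have bounded treewidth, so the oracle queries can be answered in logarithmic
space \cite{EJT10}.

(2) Apply the construction in the proof of Theorem \ref{thm:VP} to a uniform
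$\#\mathrm{SAC}^1$ circuit with the input bits substituted. No indeterminate
$y_i$ is needed, so $Z_I(1,\ldots,1)$ is the value of the circuit. The stars,
chains or cubes that we use belong to $\FF$ as relations. For stars and
chains, the elementary moves have integer weights and can be listed in
logarithmic space.

For cubes, the witness $h$ in Lemma \ref{lem:cube} can be chosen with rational
unary weights, because the conditions on it only require some polynomials in
these weights to be nonzero. The choices of $\lambda$ in that lemma can also
be rational. So $E_0$ and $E_1$ have fixed rational gadgets. Since $Q_{d+1}$
equals $1$ on the cube, the remaining weights are $\lambda_a=\mu_a-1$, where
$\mu_a$ is the desired table entry. Again the instance can be printed in
logarithmic space.
\end{proof}

\section{Brief Concluding Remarks}

Over every finite domain, whether acyclic \#CSPs have polynomial-size
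multilinear formulas is decided by pairs of domain values. The following
questions are not settled by our proofs.

\begin{enumerate}
\item Is $\mathrm{ACSP}(\FF)$ in $\mathrm{L}$ for every tame set of relations?
This would remove the oracle from Theorem \ref{thm:turing}(1). We use the
oracle only to compute the lists under constantly many pinnings.

\item Can the bound $n^{\Omega(\log\log n)}$ for hereditary wild sets be
raised to $n^{\Omega(\log n)}$? For unrestricted formulas, Theorem
\ref{thm:VP} shows that a superpolynomial bound for any one such set is
equivalent to separating polynomial-size formulas from $\mathrm{VP}$.

\item What is the classification of the counting problem when unary weights
are not free? Our structural argument relies on generic unary weights
throughout.
\end{enumerate}

\end{document}
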